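\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cip}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\idle}{\emptyset}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\suc}{\mathrm{suc}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\title{A short proof of the intention-to-treat DAG theorem\\
  of decision-theoretic causality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  \noindent Dawid has given conditions under which a directed acyclic
  graph (DAG) describing an observational distribution extends to an
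  ``intention-to-treat DAG'' describing the interventional regimes as
  well. His proof makes the regime indicators random, and follows
  their conditional independencies through an induction. We replace
  this by two substitutions, each a single use of one of his
  assumptions. The indicators remain non-stochastic throughout.

  The original argument passes over a proviso concerning null sets,
  without which, as we show by example, the statement is false. We
  make the proviso explicit. It follows from the usual positivity
  condition, and also from the conclusion of the theorem, so that our
  proof covers every case in which that conclusion holds.
\end{abstract}

\section{Introduction}

In decision-theoretic (DT) statistical causality, a causal model is a
family of distributions, one for each observational or interventional
regime (Dawid 2002; for a survey see Dawid 2015). Causal assumptions
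say that certain conditional distributions are shared between regimes.
They are written in the language of extended conditional independence
(Dawid 1979; Constantinou and Dawid 2017), and displayed by a DAG in
which some nodes are non-stochastic regime indicators.

Dawid (2020)\footnote{All references to this work, and all our
  comments on it, concern the arXiv version of April 2020.} asks what
would entitle us to use such a graph. He separates the treatment a
subject is intended to receive from the treatment applied, and makes
two assumptions about each intervention target. The first, $A_i$, says
that interventions do not affect the past. The second, $B_i$, says
that the future depends on the treatments applied, and not on how they
came about. His Theorem~1 asserts that these assumptions convert an
observational DAG $\D$ into an intention-to-treat (ITT) DAG $\D^*$,
valid across regimes.

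Our purpose is to prove this theorem directly. The apparent obstacle
is that one assumption removes dependence on the later indicators,
given the earlier, while the other removes dependence on the earlier
indicators, given the later. Two such conditional independencies can
not in general be combined, because they may hold for different
versions of the conditional distribution. To combine them, Dawid
introduces an artificial distribution for the indicators. But $A_i$
is an equality of \emph{joint} distributions, and so carries
\emph{every} version of a conditional distribution from one regime to
another. We may therefore switch off all the later interventions. The
regimes that then remain, which include the observational regime, are
covered by a single instance of the other assumption.

\subsection*{Plan of paper}
Section~\ref{sec:dt} fixes the definitions. In \S\ref{sec:dag} we
give the argument, first for an example and then in general.
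Section~\ref{sec:null} deals with the proviso on null sets,
\S\ref{sec:comp} compares our proof with earlier work, and
\S\ref{sec:disc} notes what it reveals about the assumptions. The
standard passage from local to global Markov properties is proved, for
completeness, in Appendix~\ref{sec:app}.

\section{The DT framework}
\label{sec:dt}

We have finitely many stochastic variables, with joint distribution
$P_f$ in regime $f$. Here $f$ is the value of a vector of
non-stochastic regime indicators. The stochastic variables take values
in standard Borel spaces, so that conditional distributions exist. We
do not assume densities, and there may be uncountably many regimes.
``Kernel'' means probability kernel.

\subsection{Extended conditional independence}

\begin{defn}
  \label{def:eci}
  Let $R,S,T$ be disjoint sets of variables, with every regime
  indicator in $S\cup T$. We write $R\cip S\mid T$ if, for each
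  setting of the indicators in $T$, there is one kernel
  $K(\cdot\mid T)$ that serves, in every regime having that setting,
  as the conditional distribution of $R$ given the stochastic
  variables in $S\cup T$.\footnote{Constantinou and Dawid (2017) ask
    for a common version of each conditional expectation separately.
    Here this is equivalent. Regard the state space of $R$ as a Borel
    subset of the line, and take common versions of
    $P_f(R\le a\mid S,T)$ for rational $a$. These define a
    distribution on that space for a measurable set of values of $T$
    having probability $1$ in each regime concerned. Elsewhere use any
    fixed distribution.}
\end{defn}

We use one fact from measure theory (Kallenberg 2017, Theorem~1.25). A
kernel $K$ into a product of two standard Borel spaces can be
factorised, for all $t$, as
\[
  K(dz,du\mid t)=K(dz\mid t)\,K'(du\mid z,t),
\]
where $K'$ is a kernel. For discrete variables this is just division.
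We say $K'$ is obtained by \emph{conditioning $K$ on $Z$}. In any
regime in which $K(\cdot\mid T)$ is the distribution of $(Z,U)$ given
$(S,T)$, the kernel $K'(\cdot\mid Z,T)$ is the distribution of $U$
given $(Z,S,T)$.

\subsection{Graphical representation}

Let $\G$ be a DAG on the variables, in which the regime indicators
have no parents. The \emph{family} of a node $U$ consists of $U$ and
its parents $\pa(U)$. To decide whether $T$ \emph{separates} $R$ from
$S$, retain only these nodes and their ancestors, join any two members
of the family of a retained node, and ask whether every path from $R$
to $S$ in this undirected ``moral'' graph meets $T$. This criterion is
equivalent to $d$-separation (Lauritzen \emph{et al.}\ 1990). It shows
at once that, in any ordering consistent with $\G$, the parents of a
node separate it from its other predecessors.

\begin{defn}
  $\G$ \emph{represents} a collection of regimes if $R\cip S\mid T$
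  holds over that collection whenever $R,S,T$ are as in
  Definition~\ref{def:eci} and $T$ separates $R$ from $S$.
\end{defn}

\noindent A separation that omits some indicators is read as
conditional on them: having no parents, they can be added to $T$
without destroying it.

\begin{lemma}
  \label{lem:global}
  Order the nodes consistently with $\G$, indicators first. Suppose
  that each stochastic node $U$ has a kernel
  $\kappa_U(\cdot\mid\pa(U))$ which, in every regime of some
  collection, is the conditional distribution of $U$ given its
  stochastic predecessors. Then $\G$ represents that collection.
\end{lemma}

\begin{proof}
  See Appendix~\ref{sec:app}.
\end{proof}

This is the familiar soundness of $d$-separation, and involves no
causal assumptions. See Geiger \emph{et al.}\ (1990) and Lauritzen
\emph{et al.}\ (1990) for stochastic nodes, and Forr\'e (2021) and
Fritz and Klingler (2023) for models with non-stochastic inputs.

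\section{DAG models}
\label{sec:dag}

\subsection{Variables and assumptions}

The setting is that of Dawid (2020, \S10.2). Let $\D$ be a DAG on a
set of \emph{domain variables}, listed in an order consistent with
$\D$ as
\[
  L=(V_1,X_1,\ldots,V_k,X_k,V_{k+1}).
\]
The $X_i$ are the intervention targets, and each $V_i$ is a possibly
empty list of other variables. With $X_i$ come a stochastic ITT
variable $X_i^*$ and an indicator $F_i$. The value of $F_i$ is either
``idle'', written $\idle$, or a value to which $X_i$ can be set, and
\begin{equation}
  \label{eq:applied}
  X_i=\begin{cases}
    X_i^* & \text{if } F_i=\idle,\\
    F_i & \text{otherwise.}
  \end{cases}
\end{equation}
A regime is a setting $f=(f_1,\ldots,f_k)$ of the indicators. In the
\emph{observational} regime, with distribution $P_\idle$, they are all
idle.

Write $\pre_i$ for the part of $L$ up to and including $X_i$, and
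$\suc_i$ for the remainder. A star on either means that each $X_j$ in
it is replaced by $X_j^*$. With $F_{a:b}=(F_a,\ldots,F_b)$ and so on,
the assumptions are, for $i=1,\ldots,k$:
\begin{align*}
  A_i:&\qquad \pre_i^*\cip F_{i:k}\mid F_{1:i-1},\\
  B_i:&\qquad \suc_i^*\cip (F_{1:i},X_{1:i}^*)\mid (F_{i+1:k},\pre_i).
\end{align*}

The \emph{ITT DAG} $\D^*$ is obtained from $\D$ by redirecting every
arrow into $X_i$ so that it enters $X_i^*$, and then adding
$X_i^*\to X_i\leftarrow F_i$. In this and the next section, $\pa$
refers to $\D^*$. We order its stochastic nodes as
\[
  L^*=(V_1,X_1^*,X_1,\ldots,V_k,X_k^*,X_k,V_{k+1}).
\]
Call a node $U$ of $L^*$ \emph{natural} if it is not one of the $X_i$.
Its \emph{past} consists of its predecessors in $L^*$, and $D_U$
denotes the domain variables among these. Note that
$\pa(U)\subseteq D_U$. Let $p_U(\cdot\mid\pa(U))$ be a version of the
observational distribution of $U$ given its parents.

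\subsection{An example}

Take the graph of Dawid (2020, \S10.1), with targets renumbered. Here
$L=(X_1,H,Z,X_2,Y)$, and the arrows of $\D$ run from $X_1$ and $H$ to
$Z$, from $H$ and $Z$ to $X_2$, and from $Z$ and $X_2$ to $Y$. For
this illustration let the domain variables be discrete, with a
positive observational distribution. For any past of $X_2^*$ that is
possible in regime $(f_1,f_2)$,
\begin{align*}
  P_{f_1,f_2}(x_2^*\mid x_1^*,x_1,h,z)
  &=P_{f_1,\idle}(x_2^*\mid x_1^*,x_1,h,z) &&\text{by $A_2$}\\
  &=P_{\idle,\idle}(x_2^*\mid x_1,h,z) &&\text{by $B_1$}\\
  &=P_{\idle,\idle}(x_2^*\mid h,z) &&\text{by $\D$.}
\end{align*}
This is what Lemma~\ref{lem:global} requires at $X_2^*$. The same
steps deal with $H$ and $Z$. For $X_1^*$ we need only the first step
(using $A_1$), and for $Y$ only the last two (using $B_2$).

\subsection{General DAG}

Part (ii) below is Dawid's theorem. His proof treats \eqref{eq:agree}
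as an identity, and so takes the proviso for granted.
Example~\ref{ex:counter} will show that the proviso can not be
dropped, while part (iii) shows that it excludes only those cases in
which the conclusion is false.

\begin{theorem}
  \label{thm:main}
  Let $\D$ represent the observational distribution of the domain
  variables, and let $A_i$ and $B_i$ hold for $i=1,\ldots,k$.
  \begin{enumerate}
  \item Each natural node $U$ has a kernel $q_U(\cdot\mid D_U)$ that
    is, in every regime, the conditional distribution of $U$ given its
    past. Outside an observationally null set,
    \begin{equation}
      \label{eq:agree}
      q_U(\cdot\mid D_U)=p_U(\cdot\mid\pa(U)).
    \end{equation}
  \item The ITT DAG $\D^*$ represents the collection of all regimes,
    provided that the exceptional sets in \eqref{eq:agree} are null in
    the other regimes too.
  \item Conversely, if $\D^*$ represents all regimes, then $q_U$ and
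    $p_U$ can be chosen so that the exceptional sets are empty.
  \end{enumerate}
\end{theorem}

\begin{proof}
  (i) Let $X_1,\ldots,X_r$ be the targets preceding $U$ in $L^*$. The
  past of $U$ is $(D_U,X_{1:r}^*)$, and $D_U=(\pre_r,Z)$, where $Z$ is
  the part of $V_{r+1}$ preceding $U$ (and $\pre_0$ is empty). For any
  regime $f$, put
  \[
    f^r=(f_1,\ldots,f_r,\idle,\ldots,\idle).
  \]

  By \eqref{eq:applied}, $U$ and its past are functions of
  $\pre_{r+1}^*$ and $f_{1:r}$. So by $A_{r+1}$ they have the same
  joint distribution under $f$ as under $f^r$. (If $r=k$ then
  $f=f^r$.) It is therefore enough to find a kernel $q_U$ that serves
  in the regimes of the form $f^r$.

  These regimes share one setting of $F_{r+1:k}$, and $(Z,U)$ is part
  of $\suc_r^*$. So $B_r$ supplies one kernel $K(\cdot\mid\pre_r)$
  that is, in all of them, the distribution of $(Z,U)$ given
  $(\pre_r,X_{1:r}^*)$. Conditioning $K$ on $Z$ gives $q_U$. (If $r=0$
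  there is only one such regime, and we take its conditional
  distribution of $U$ given $D_U$.)

  In the observational regime each $X_i^*$ equals $X_i$, so $U$
  coincides with a node of $\D$ having predecessors $D_U$ and parents
  $\pa(U)$. There $p_U$, as well as $q_U$, is a conditional
  distribution of $U$ given $D_U$, whence \eqref{eq:agree}.

  (ii) Apply Lemma~\ref{lem:global}, using the kernel $p_U$ at each
  natural node and the point mass specified by \eqref{eq:applied} at
  each $X_i$.

  (iii) The parents of a natural node $U$ separate it from the rest of
  its past and all the indicators. The kernel that
  Definition~\ref{def:eci} then provides serves as both $q_U$ and
  $p_U$.
\end{proof}

\begin{rem}
  Under the proviso of (ii), the same kernels yield the related
  statements of Dawid (2020), each by Lemma~\ref{lem:global}.
  \begin{enumerate}
  \item Over the regimes with $F_i\neq\idle$, the kernel at $X_i$ does
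    not involve $X_i^*$, so the arrow $X_i^*\to X_i$ may be deleted.
  \item Given only its predecessors in $L$, a non-target $U$ has
    distribution $p_U$, while $X_i$ has distribution $p_{X_i^*}$ if
    $F_i=\idle$ and is otherwise equal to $F_i$. So the domain
    variables and indicators are represented by the \emph{augmented
      DAG}, which is $\D$ with the arrows $F_i\to X_i$ added.
  \item If the indicators are given independent distributions, $\D^*$
    represents the resulting joint distribution of all its nodes.
  \end{enumerate}
\end{rem}

\section{Null sets}
\label{sec:null}

An event that is impossible in one regime may be possible in another,
so that a version of a conditional distribution need not transfer
between them (Constantinou and Dawid 2017, \S3). Assumptions $A_i$ and
$B_i$ do not prevent this.

\begin{ex}
  \label{ex:counter}
  Let $\D$ be $Z\to X\to Y$, with binary variables and the single
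  target $X$. In every regime let $(Z,X^*)$ be uniform on
  $\{(0,0),(0,1),(1,1)\}$, let $X$ be given by \eqref{eq:applied}, and
  let
  \[
    P_f(Y=1\mid Z,X^*,X)=\begin{cases}
      1/3 & \text{if } (Z,X)=(0,0),\\
      2/3 & \text{otherwise.}
    \end{cases}
  \]
  Both $A_1$, which is $(Z,X^*)\cip F$, and $B_1$, which is
  $Y\cip(F,X^*)\mid(Z,X)$, hold by construction. Observationally $X=0$
  forces $Z=0$, and hence $Y\cip Z\mid X$. Thus $\D$ represents the
  observational distribution.

  Now $\D^*$ requires $Y\cip Z\mid(X,F)$. But under $F=0$ both values
  of $Z$ occur with $X=0$, and the conditional probability of $Y=1$ is
  $1/3$ for one and $2/3$ for the other. So $\D^*$ fails even within
  this single regime.
\end{ex}

The usual positivity condition disposes of the difficulty.

\begin{cor}
  In addition to the hypotheses of Theorem~\ref{thm:main}, suppose
  that $P_\idle(X_i=x\mid\pa(X_i^*))>0$ almost surely, for each $i$
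  and each value $x$ to which $X_i$ can be set. Then $\D^*$ represents
  all regimes.
\end{cor}

\begin{proof}
  The exceptional sets involve only domain variables. So it suffices
  to show, for each $f$, that $P_f$ is absolutely continuous with
  respect to $P_\idle$ on every initial segment of $L$. Suppose this
  holds for a segment $D$, and let $W$ be the next variable. If $f$
  does not set $W$, then by Theorem~\ref{thm:main}(i) the two regimes
  share a conditional distribution for $W$ given $D$. If $f$ sets $W$
  to $x$, then by hypothesis and \eqref{eq:agree} this value has
  positive observational probability given $D$, almost surely under
  $P_\idle$ and hence under $P_f$. In either case absolute continuity
  extends to $(D,W)$.
\end{proof}

\begin{rem}
  Theorem~\ref{thm:main} applies equally to continuous treatments. For
  instance, suppose the state spaces are Polish, the observational
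  distribution of $L$ has full support, and $q_U$ and $p_U$ can be
  chosen weakly continuous. Then each exceptional set is open and
  null, hence empty. And with no extra assumption at all, the proof of
  (ii) shows that $\D^*$ represents the collection of those regimes in
  which the exceptional sets are null.
\end{rem}

\section{Comparison with other approaches}
\label{sec:comp}

\subsection{Random indicators}

Dawid (2020, Appendix~A) treats the $F_i$ as independent random
variables. His Lemma~5 shows by induction that
$F_{r+1:k}\cip F_{1:r}\mid\pre_r$. His Lemma~6 combines this with
$B_r$, then with $A_{r+1}$, and then with $B_r$ again, to eliminate
the indicators and earlier ITT variables from the distribution of the
next block. Finally he conditions on the indicators to restore their
non-stochastic status.

All of this is replaced by the two short paragraphs of our proof that
invoke $A_{r+1}$ and $B_r$. We need no distribution for the
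indicators, no independence property between them, and no induction
over the targets. Nor do we have to pass from almost every regime to
every regime, as randomisation would require for a continuum of
interventions. The closing appeal to $\D$ and to the local Markov
property is the same as Dawid's; he takes Lemma~\ref{lem:global}, for
stochastic nodes, as known.

\subsection{SWIGs}

The closest other work is that of Richardson and Robins (2023), to
which Dawid (2024) replies. They reformulate the DT theory, without
random indicators, so as to match their single world intervention
graphs (SWIGs), whose node-splitting (Richardson and Robins 2013)
anticipates the construction of $\D^*$. Their Appendix~A.1 gives a
counterpart of Dawid's theorem for a positive observational
distribution. In place of $A_i$ and $B_i$ it assumes distributional
consistency, together with the SWIG local Markov property for a
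complete graph.

The order of reduction that we use, removing later interventions
before earlier ones, appears in their Lemmas~8 and~9 and Theorem~11,
and the resulting identification with observational conditional
distributions goes back to the $g$-formula of Robins (1986).
Richardson and Robins remove interventions one at a time, through four
lemmas on consistency (their Lemmas~3--6) and a reverse induction over
the nodes. Our observation is that, starting from Dawid's own
assumptions, each of the two removals is a single step, and that
neither needs positivity.

\section{Discussion}
\label{sec:disc}

The proof uses less than was assumed. It calls on $B_r$ only when all
later indicators are idle, and only for the next block of variables,
$(V_{r+1},X_{r+1}^*)$, or $V_{k+1}$ when $r=k$. Since the full $B_r$
is itself a separation in $\D^*$, it is then recovered from
Theorem~\ref{thm:main}(ii). So to justify an ITT DAG it is enough to
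argue for ignorability one stage ahead, with no further intervention
in prospect.

Moreover, the indicators need not be free to vary independently. The
proof of Theorem~\ref{thm:main} applies unchanged to any collection of
regimes that contains, with each $f$, its truncations
$f^0,\ldots,f^{k-1}$. This covers, for example, a study in which a
later treatment can be imposed only if all the earlier ones have been.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}%
    \setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Constantinou, P. and Dawid, A.~P. (2017). Extended conditional
  independence and applications in causal inference. \emph{Annals of
    Statistics}, \textbf{45}, 2618--53.
\item Dawid, A.~P. (1979). Conditional independence in statistical
  theory (with Discussion). \emph{Journal of the Royal Statistical
    Society, Series B}, \textbf{41}, 1--31.
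\item Dawid, A.~P. (2002). Influence diagrams for causal modelling and
  inference. \emph{International Statistical Review}, \textbf{70},
  161--89.
\item Dawid, A.~P. (2015). Statistical causality from a
  decision-theoretic perspective. \emph{Annual Review of Statistics
    and Its Application}, \textbf{2}, 273--303.
\item Dawid, A.~P. (2020). Decision-theoretic foundations for
  statistical causality. arXiv:2004.12493. A later version appeared in
  \emph{Journal of Causal Inference}, \textbf{9} (2021), 39--77.
\item Dawid, A.~P. (2024). Potential outcomes and decision-theoretic
  foundations for statistical causality: Response to Richardson and
  Robins. \emph{Journal of Causal Inference}, \textbf{12},
  doi:10.1515/jci-2023-0058.
\item Forr\'e, P. (2021). Transitional conditional independence.
  arXiv:2104.11547.
\item Fritz, T. and Klingler, A. (2023). The $d$-separation criterion
  in categorical probability. \emph{Journal of Machine Learning
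    Research}, \textbf{24}. arXiv:2207.05740.
\item Geiger, D., Verma, T. and Pearl, J. (1990). Identifying
  independence in Bayesian networks. \emph{Networks}, \textbf{20},
  507--34.
\item Kallenberg, O. (2017). \emph{Random Measures, Theory and
    Applications}. Springer, Cham.
\item Lauritzen, S.~L., Dawid, A.~P., Larsen, B.~N. and Leimer, H.-G.
  (1990). Independence properties of directed Markov fields.
  \emph{Networks}, \textbf{20}, 491--505.
\item Richardson, T.~S. and Robins, J.~M. (2013). Single world
  intervention graphs (SWIGs): A unification of the counterfactual and
  graphical approaches to causality. Working Paper 128, Center for
  Statistics and the Social Sciences, University of Washington.
\item Richardson, T.~S. and Robins, J.~M. (2023). Potential outcome
  and decision theoretic foundations for statistical causality.
  \emph{Journal of Causal Inference}, \textbf{11},
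  doi:10.1515/jci-2022-0012. Numbering as in arXiv:2302.03899.
\item Robins, J.~M. (1986). A new approach to causal inference in
  mortality studies with a sustained exposure period.
  \emph{Mathematical Modelling}, \textbf{7}, 1393--512.
\end{list}

\appendix

\section{Proof of Lemma~\ref{lem:global}}
\label{sec:app}

We combine the graphical reduction of Lauritzen \emph{et al.}\ (1990)
with an induction along the ordering, as in Forr\'e (2021).

Let $T$ separate $R$ from $S$, with all the indicators in $S\cup T$.
Discard every node other than these and their ancestors. The
hypothesis persists, since each remaining node keeps its parents.
Enlarge $R$ to include all nodes that can be reached from it in the
moral graph without meeting $T$, and put all other nodes outside $T$
into $S$. It suffices to prove $R\cip S\mid T$ for these larger sets.
Now $R,S,T$ partition the nodes, $R$ contains no indicator, and no
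family meets both $R$ and $S$.

Fix the setting of the indicators in $T$. Let $R_j,S_j,T_j$ be the
parts of $R,S,T$ among the indicators and the first $j$ stochastic
nodes. We show by induction that $R_j\cip S_j\mid T_j$. This is
trivial for $j=0$, since $R_0$ is empty. Suppose it holds for $j$,
with kernel $K$, and let $U$ be the next node. In every regime
concerned, the distribution of $(R_j,U)$ given $(S_j,T_j)$ is
\begin{equation}
  \label{eq:step}
  K(dr_j\mid T_j)\,\kappa_U(du\mid\pa(U)).
\end{equation}
\begin{enumerate}
\item If the family of $U$ avoids $R$, then $R_{j+1}=R_j$, and the
  second factor does not involve $r_j$. So \eqref{eq:step} is a
  product measure, and $K$ remains the distribution of $R_j$ when $U$
  is also given.
\item Otherwise the family of $U$ avoids $S$, so that \eqref{eq:step}
  is a kernel depending on $T_j$ alone. If $U\in R$, it is the kernel
  required for $j+1$. If $U\in T$, we obtain that kernel by
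  conditioning it on $U$.
\end{enumerate}
On reaching the last node we have $R\cip S\mid T$. \hfill$\Box$

\end{document}
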